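# DetourWorld: Two-Intent MaxEnt Inverse Reinforcement Learning Is Hard Despite an Efficient Planner, if One-Way Functions Exist

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods for Multiple-Intent Inverse Reinforcement Learning (MI-IRL) combine a single-intent solver with some way of clustering unlabelled demonstrations. We ask whether such a combination can always be made efficient for maximum entropy (MaxEnt) experts with $d$ linear reward features.

Assuming that one-way functions exist, it cannot, even for two experts. We construct environments with exponentially many states, given by simulators whose coins are not recorded in the demonstrations. In them, the MaxEnt behaviour of every bounded reward can be sampled in polynomial time, so single-intent IRL is easy. The two experts follow the model exactly, and a hyperplane in feature space separates them with exponentially small error. Yet no polynomial-time learner, even one given all the code, can imitate their mixture, cluster it with constant advantage over chance, or beat the entropy-regularized regret of the zero reward by more than an additive constant.

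For learners that use the planner and the features as black boxes, we prove unconditional bounds in deterministic, fully observed environments. Imitating two experts can require $\exp(\Omega(d^{1/6}))$ requests. Fitting them with a reward ensemble of any size can require $\exp(\Omega(d))$, so exhaustive search is optimal up to a logarithmic factor in the exponent. In contrast, two demonstrations per demonstrator give polynomial time for any fixed number of intents.

## 1 Introduction

Inverse Reinforcement Learning (IRL) explains observed behaviour by a reward function. When the data pool several demonstrators with different goals, one reward is not enough, and the learner must also work out which demonstrations belong together. The standard approach to this multiple-intent problem is Expectation Maximization (EM), which alternates between assigning demonstrations to intents and solving one single-intent problem per intent [2].

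EM depends heavily on its starting point. The LiMIIRL algorithm of Snoswell, Singh and Ye [1] starts it from a clustering of the demonstrations in feature space. For MaxEnt experts, they show that this start is nearly stationary if the intents form tight, separated clusters and the clustering algorithm finds them. This raises a more basic question. *If single-intent IRL is easy in an environment, and the experts behave very differently, is MI-IRL easy there too?*

A positive answer looks plausible. Statistically, learning a mixture reduces to learning one component [7]. Mixtures of two Gaussians or two product distributions can be learned in polynomial time [8, 9]. MaxEnt experts that rarely produce the same trajectories are also nearly linearly separable, because their log-likelihood ratio is affine in the features.

We show that the answer is no, already for two equally weighted experts and noise-free data.

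- **Hardness for all efficient learners (Theorem 1).** If one-way functions exist, there are simulator-defined environments with a polynomial-time planner in which two well-separated intents cannot be learned in polynomial time. The failure covers the three aspects evaluated in [1]: fit to the data, clustering, and reward quality, for which we use entropy-regularized regret.
- **Unconditional black-box bounds (Theorems 2 and 3).** Learners that only call the planner, query features and draw demonstrations can need $\exp(\Omega(d^{1/6}))$ requests to imitate two experts. They can need $\exp(\Omega(d))$ if they must output a reward ensemble.

To our knowledge, Theorem 1 gives the first exponential family whose members can all be sampled and learned efficiently, but whose two-component mixtures cannot be learned efficiently in any representation.

Section 2 fixes the model. Section 3 describes the hard environments and states the main theorem, and Section 4 gives the black-box bounds. Section 5 shows that the difficulty disappears when demonstrations come in pairs. Section 6 discusses earlier work. All proofs are in the appendices.

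## 2 Background

We use the MaxEnt trajectory model [3] in the form analysed in [1]. An environment consists of a finite set of trajectories, a base distribution $q$ determined by the dynamics, and features $\phi(\tau)\in\mathbb R^d$ with $\|\phi(\tau)\|\le 1$. All norms are Euclidean. A reward is a vector $\theta$ with $\|\theta\|\le B$, where $B\ge1$. Its expert follows
$$p_\theta(\tau)=q(\tau)\,e^{\theta^\top\phi(\tau)-A(\theta)},\qquad A(\theta)=\ln \mathbb E_q\,e^{\theta^\top\phi}.$$
An ensemble $(\rho_{1:K},\theta_{1:K})$ generates independent unlabelled demonstrations from $p=\sum_k\rho_kp_{\theta_k}$.

**Tractable environments.** A *planner* takes a reward $\theta$ and returns a sample from $p_\theta$. A family of environments with size parameter $\lambda$ is *tractable* if $d,B\le\mathrm{poly}(\lambda)$ and there are three polynomial-time programs:

- a simulator whose output has law $q$;
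- the feature map;
- a planner whose total variation (TV) error is $2^{-\Omega(\lambda)}$ for every rational reward.

We do not require the number $q(\tau)$ to be computable. It cancels from both steps of EM.

**Reward quality.** The expert $p_\theta$ maximizes the regularized value $V_\theta(\pi)=\mathbb E_\pi[\theta^\top\phi]-\mathrm{KL}(\pi\|q)$. We measure the Expected Value Difference with this value:
$$\mathrm{EVD}(\theta,\hat\theta)=V_\theta(p_\theta)-V_\theta(p_{\hat\theta})=\mathrm{KL}(p_{\hat\theta}\,\|\,p_\theta).$$
As in [1], which uses unregularized values, the Generalized EVD (GEVD) of two ensembles is the least average EVD over all couplings of their weights.

The following baselines are standard.

**Proposition 1.** *Given a planner and the feature map, the following can be done with probability $0.9$ for any $\epsilon\le 1/2$.*

*(a) From demonstrations of one expert $\theta$, find $\hat\theta$ with $\mathrm{KL}(p_\theta\|p_{\hat\theta})\le\epsilon$ and $\mathrm{EVD}(\theta,\hat\theta)\le\epsilon$ in time $\mathrm{poly}(d,B/\epsilon)$.*

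*(b) From $\mathrm{poly}(d,K,B/\epsilon)$ unlabelled demonstrations of $K$ experts, find an ensemble $\hat p$ with $\mathrm{KL}(p\|\hat p)\le\epsilon$ in time $(KB/\epsilon)^{O(Kd)}$.*

So in a tractable environment, labelled MI-IRL is easy, and any obstacle to fitting unlabelled data is computational.

We use one consequence of hypercontractivity [21, Section 9.5]. There are constants $c_0\in(0,1)$ and $C_0$ such that, for $x$ uniform on $\{\pm1\}^n$ and any polynomial $g$ of degree at most two,
$$\mathbb E\,g^2\le\sigma^2\quad\Longrightarrow\quad \mathbb E\,e^{c_0|g|/\sigma}\le C_0. \tag{1}$$
A function of $\lambda$ is *negligible* if it is $\lambda^{-\omega(1)}$. Throughout, $\lambda$ is sufficiently large.

## 3 The DetourWorld Environment

We describe an environment by *types* of trajectory. Each type $z$ has a feature vector $\phi(z)$ and a weight $Q(z)$ proportional to its probability under $q$. Its *weight at* $\theta$ is $Q(z)e^{\theta^\top\phi(z)}$. Normalizing these weights gives the law $Q_\theta$ of the type under $p_\theta$.

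DetourWorld hides a vector $v\in\{0,\pm1\}^n$ with exactly $m$ nonzero entries, where $m$ is odd. Its other parameters are $\Delta,\kappa_1,\kappa_2\ge1$, and we put $L=32\Delta^2\kappa_1^2$. Each use of the construction will choose them to satisfy the following.

**Assumption 1 (Parameters).** *$L\ge\lambda$, $\ \Delta^2m\ge50\lambda L^2$, and $\sigma:=40L\kappa_2/m\le c_0/2$.*

For a vector $x$, let $x^{(j)}$ list the products of its entries over all $j$-element index sets. Let $d=n+\binom n2$. For $x\in\{\pm1\}^n$, write $s=v^\top x$ and define
$$\theta_\pm=\Big(\pm\frac{v}{\kappa_1},\ \frac{v^{(2)}}{\kappa_2}\Big),\qquad \psi(x)=\Big(\Delta\kappa_1x,\ -\frac{10L\kappa_2}{m}\,x^{(2)}\Big).$$
Since $v^{(2)\top}x^{(2)}=(s^2-m)/2$,
$$\theta_\pm^\top\psi(x)=\pm\Delta s+5L\,(1-s^2/m). \tag{2}$$

Rewards range over the ball of radius $m$, which contains $\theta_\pm$. Let $J=m\lceil\sqrt d\,\rceil$, and let $\mathcal U$ be the set of points of $J^{-1}\mathbb Z^d$ in the unit ball. Let $\Lambda$ be a polynomially bounded integer with
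$$\Lambda\ge m\max_x\|\psi(x)\|+\ln|\mathcal U|+4L .$$
There are three kinds of type.

| Type | Feature | Weight $Q$ | Present when |
|---|---|---|---|
| idle | $0$ | $e^{-3L}$ | always |
| detour $u\in\mathcal U$ | $\Lambda u$ | $e^{-2\Lambda}$ | $\theta_+^\top u\le1$ and $\theta_-^\top u\le1$ |
| route $x\in\{\pm1\}^n$ | $\psi(x)$ | $2^{-n}\big/\big(e^{\theta_+^\top\psi(x)}+e^{\theta_-^\top\psi(x)}\big)$ | $s^2\le2m\lambda$ |

A detour is *open* if it is present, and *closed* otherwise. Dividing the features by $\Lambda$ and multiplying the rewards by $\Lambda$ gives the normalization of Section 2, with $B=m\Lambda$.

The *decoy* $Q^0$ consists of the idle type and all detours, open or closed, with the same weights and no routes. It does not depend on $v$.

Intuitively, a small reward leads the agent to idle, and a large one sends it on a detour. The two experts take routes only because the detours that would tempt them are closed.

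The quadratic term in (2) is what makes two experts enough. Without it, routes with $s\approx0$ would pay little under both rewards. They would then need a large base weight, and planning with the zero reward would expose them, and with them $v$. The quadratic term raises the payoff of exactly these routes. It has mean zero, so a small reward cannot reproduce this bonus.

### 3.1 Theoretical Analysis

First, the experts are almost disjoint, while the features of their mixture reveal almost nothing about $v$.

**Lemma 1.** *Under Assumption 1:*

*(a) each of $Q_{\theta_\pm}$ gives the routes probability at least $1-5e^{-3L}$;*

*(b) on every present route, $\ln(Q_{\theta_+}/Q_{\theta_-})=2\Delta s$, and $|s|\ge1$;*

*(c) $\frac12(Q_{\theta_+}+Q_{\theta_-})$ is within TV distance $O(e^{-\lambda})$ of the uniform distribution on all $2^n$ routes.*

Second, the environment behaves like the decoy unless the reward favours closed detours.

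**Lemma 2.** *Under Assumption 1, for every reward $\theta$, the total weight of the routes at $\theta$ is at most $e^{-L}$ times that of the decoy. Consequently*
$$\mathrm{TV}(Q_\theta,Q^0_\theta)\le Q^0_\theta(\text{closed detours})+e^{-L}.$$

We now want to publish a planner that is correct for every reward, including $\theta_\pm$, without publishing $v$. The idea is to let every closed detour spell out a secret key. The planner then recovers the key on exactly those runs where it needs it.

**Keyed DetourWorld.** Let $r$ be the coins that generate a signature key pair with public key $\mathsf{pk}$. Let $\mathsf{com}$ be a statistically binding commitment to $r$, whose openings $(r,\omega)$ are strings of $k=\mathrm{poly}(\lambda)$ bits. Let $h:\mathbb F_2^k\to\mathbb F_2^i$ be a random affine map, with $i$ uniform in $\{2,\dots,k+1\}$.

We condition on the event that all openings of $\mathsf{com}$ have the same $r$, and exactly one of them is a zero of $h$. That opening is the *key*. The public instance is $(\mathsf{pk},\mathsf{com},h)$, and it lets anyone test a candidate key.

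Put $\kappa=2\lceil\sqrt k\,\rceil$, $\Delta=\lambda$ and $\kappa_1=2\kappa$. Let $m$ be a prime in $[L^8,2L^8]$, and put $n=m^2$ and $\kappa_2=2\kappa\lceil\sqrt m\,\rceil$. Then Assumption 1 holds, with $L\ge k$ and $\sigma\le L^{-2}$.

Read the bits of the key as the coefficients of a polynomial over $\mathbb F_m$, and let $v\in\{0,1\}^{\mathbb F_m\times\mathbb F_m}$ be the indicator of its graph. A trajectory records its type. A trajectory of route type $x$ also carries a signature on $x$, which does not affect its features.

**Lemma 3.** *Fix $j\ge1$. There is a polynomial-time algorithm that, given the public instance and a rational vector $a$, finds the key whenever $|v^{(j)\top}a|>\kappa\,m^{(j-1)/2}\|a\|$.*

**Lemma 4.** *After its weights are perturbed by factors $1\pm O(e^{-L})$, keyed DetourWorld is tractable, with programs that depend only on the public instance. The planner outputs a route only on runs in which it has found the key.*

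These lemmas lead to our main result.

**Theorem 1.** *Suppose that one-way functions exist. Then there is a distribution over tractable environments, each with two rewards $\theta_\pm$, in which the sign of $(\theta_+-\theta_-)^\top\phi(\tau)$ identifies the expert behind $\tau$ except with probability $2^{-\Omega(\lambda)}$. Moreover, the following hold for every probabilistic polynomial-time learner that receives the three programs and unlabelled demonstrations from $p=\frac12(p_{\theta_+}+p_{\theta_-})$.*

*(a) **Imitation.** If it outputs a sampling circuit with law $\hat p$, then $1-\mathbb E\,\mathrm{TV}(\hat p,p)$ is negligible.*

*(b) **Clustering.** Fix any constant $\epsilon>0$. If it outputs a classifier circuit, then except with negligible probability, the accuracy of that classifier on a fresh demonstration is within $\epsilon$ of $1/2$.*

*(c) **Rewards.** If it outputs a list of rewards, then except with negligible probability every $\hat\theta$ in the list satisfies*
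$$\mathrm{EVD}(\theta_\pm,\hat\theta)\ge\mathrm{EVD}(\theta_\pm,0)-O(1),\qquad\text{where }\ \mathrm{EVD}(\theta_\pm,0)\ge\lambda .$$
*Hence no ensemble that it finds beats the GEVD of the zero reward by more than $O(1)$.*

With labels, Proposition 1(a) solves all three tasks in polynomial time in the same environments. The whole difficulty is therefore the missing bit attached to each demonstration. The theorem applies to every initialization of EM, to overparameterized and non-parametric ensembles, and to imitation methods that never form a reward.

Theorem 1 does not contradict the guarantee of [1], which also assumes tight clusters and a successful clustering step. It shows that such a step cannot be obtained from linear or statistical separation alone.

## 4 Unconditional Bounds for Black-Box Learners

We now drop the cryptographic assumption and restrict how the learner accesses the environment. A *tree environment* is a deterministic binary decision tree of depth $H$, with all actions observed. Trajectories are leaves, $q$ is uniform, and the features are collected on the last transition.

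A *request* is one demonstration, one planner call, or one evaluation of $\phi$ at a chosen leaf. Computation is free. This model includes EM and LiMIIRL, with any clustering rule and any restarts, when their two steps are computed from planner samples. If the learner outputs a sampler, we also count the planner calls and feature evaluations that it uses to produce one trajectory.

**Theorem 2.** *There is a constant $c>0$ such that, for all large $d$ and all $1\le\Delta\le d^{1/5}$, some distribution over tree environments has the following properties. It has $B,H\le\mathrm{poly}(d)$, and two equally weighted experts at TV distance at least $1-3e^{-2\Delta}$. Every learner that makes at most*
$$\exp\big(c\,d^{1/6}\Delta^{-2/3}\big)$$
*requests and outputs a sampler with law $\hat p$ has $\mathbb E\,\mathrm{TV}(\hat p,p)\ge1-o(1)$.*

MI-IRL methods return an ensemble rather than an arbitrary sampler. For them, a simpler environment gives a fully exponential bound.

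**Theorem 3.** *There is a constant $c>0$ such that, for each fixed $\epsilon\in(0,1/2)$ and all large $d$, some distribution over tree environments has the following properties. It has $B,H\le\mathrm{poly}(d)$, and two equally weighted experts at TV distance at least $1-\epsilon$. Every learner that makes at most $\exp(c\,\epsilon^4d)$ requests and outputs a reward ensemble $\hat p$, of any size, has $\mathbb E\,\mathrm{TV}(\hat p,p)\ge1-\epsilon$.*

Together with Proposition 1(b), this determines the black-box cost of fitting an ensemble to two intents. For polynomial $B$ and constant accuracy, it lies between $\exp(\Omega(d))$ and $\exp(O(d\log d))$.

## 5 Two Demonstrations per Demonstrator

The lower bounds rely on each demonstrator being seen only once. A standard spectral step shows that this restriction is essential.

**Proposition 2.** *Suppose that each sample is a pair of independent trajectories from one unlabelled expert, drawn from an ensemble of size $K$. Given a planner and the feature map, and $\epsilon\le1/2$, time $\mathrm{poly}(d)\,(KB/\epsilon)^{O(K^2)}$ suffices to find, with probability $0.9$:*

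- *an ensemble $\hat p$ with $\mathrm{KL}(p\|\hat p)\le\epsilon$;*
- *a list that contains a reward with EVD at most $\epsilon$ for each expert of weight at least $\epsilon$.*

No separation is needed here. For fixed $K$, recording that two trips shared an intent changes the worst-case black-box cost from exponential to polynomial.

## 6 Related Work

**Multiple-intent IRL.** The EM formulation is due to Babeş-Vroman et al. [2], with non-parametric and gradient-based alternatives in [4, 5]. The warm start of [1] is the origin of our question. Zhu, Fang and Zheng [6] prove identifiability for mixtures of soft-optimal policies in strongly connected finite environments, and fit them by multi-start EM. We are not aware of an earlier lower bound for MI-IRL that covers all efficient learners.

**Algorithms for mixtures.** Ashtiani, Ben-David and Mehrabian [7] turn a learner for one component into a learner for mixtures, including mixtures from exponential families. Their reduction has polynomial sample overhead and exponential running time. Theorem 1 shows that, given one-way functions, no such reduction runs in polynomial time, even for two components of a tractable exponential family. Efficient algorithms are known for particular families [8, 9, 10]. Chen and Kalavasis [11] recently reduced density estimation for Gaussian mixtures to finding a list of crude component estimates. Theorem 1(c) shows that for general families, such a list can already be hard to find.

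**Hardness of mixtures.** The known lower bounds for learning Gaussian and product mixtures need a growing number of components [10, 12, 13, 14]. Maximum likelihood for two Gaussians is NP-hard [15], but on worst-case data rather than samples from the model. Bad local optima of EM [16] concern one algorithm. Noisy parity is a presumably hard mixture of two easily learned distributions, but it does not come with a low-dimensional, tractable exponential family.

**Borrowed techniques.** Cryptographic hardness of distribution learning goes back to Kearns et al. [17], and the use of signatures against learners to Angluin and Kharitonov [18]. Unlocking a secret polynomial by decoding is the idea of the fuzzy vault [19]. The closed detours are a dual form of the hidden spike used in oracle lower bounds for convex bodies [20]. The spectral step in Proposition 2 is of the kind used in [28, 29]. What we add is the pair of rewards (2), whose mixture hides $v$, and a public planner that is correct for every reward.

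## 7 Conclusion

For MaxEnt experts, an efficient planner and near-perfect separation do not make two unlabelled intents learnable. This holds for all polynomial-time learners if one-way functions exist, and unconditionally for black-box learners. A general efficiency guarantee therefore needs something more, such as tight clusters, structured dynamics or repeated demonstrators.

Our environments are artificial and have exponentially many states, so the results say nothing about small tabulated MDPs. Theorem 1 also uses the fact that the simulator's coins are not recorded. These coins can be read as a random start state, which the MaxEnt model reweights, or as unobserved actions in a deterministic environment. We leave open whether Theorem 1 extends to deterministic environments with observed actions, and whether the exponent $1/6$ in Theorem 2 can be improved.

## Appendix A. Analysis of DetourWorld

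Unless stated otherwise, expectations over $x$ are uniform on $\{\pm1\}^n$. We first record three facts.

**Routes are light.** On a present route, Assumption 1 gives $|s|\le\sqrt{2m\lambda}\le\Delta m/(5L)$. By (2), $\max_\pm\theta_\pm^\top\psi(x)\ge5L$, so
$$Q(x)\le2^{-n}e^{-5L}. \tag{3}$$
In particular, the total weight of the routes at any reward is at most $e^{\Lambda-5L}$.

**Rounding.** Rounding the coordinates of a unit vector towards zero gives a point of $\mathcal U$ within distance $\sqrt d/J\le1/m$. This changes its inner product with any reward by at most $1$.

**Small rewards.** For $\|w\|\le4$, split $w^\top\psi=g_1+g_2$ into its linear and quadratic parts. Their coefficient vectors have norms at most $4\Delta\kappa_1$ and $\sigma$. From $\cosh t\le e^{t^2/2}$ and (1),
$$\mathbb E\,e^{\pm2g_1}\le e^{L},\qquad \mathbb E\,e^{c_0|g_2|/\sigma}\le C_0. \tag{4}$$

**Proof of Lemma 1.** Negating the first block of every feature vector preserves the set of present types and their weights, and exchanges $\theta_+$ with $\theta_-$. So the two experts have the same normalizer. Part (b) now follows from (2), since $s$ is odd.

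The weights of a present route at $\theta_+$ and at $\theta_-$ sum to $2^{-n}$. By Hoeffding's inequality, at most a fraction $2e^{-\lambda}$ of the routes are absent. By symmetry, the routes therefore have total weight at least $\frac12-e^{-\lambda}\ge\frac25$ at each of $\theta_\pm$. The idle type has weight $e^{-3L}$. The open detours have total weight at most $|\mathcal U|e^{-\Lambda}\le e^{-4L}$. This proves (a).

Conditioned on being a route, the equal mixture is uniform on the present routes. This proves (c). ∎

**Proof of Lemma 2.** Suppose that $\|\theta\|\le4$. By (3), (4), Cauchy–Schwarz and $c_0/\sigma\ge2$, the routes have total weight at most
$$e^{-5L}\,\mathbb E\,e^{g_1+g_2}\le e^{-5L}\sqrt{e^LC_0}\le e^{-4L}.$$
The idle type alone has weight $e^{-3L}$.

Suppose that $\|\theta\|>4$. Rounding $\theta/\|\theta\|$ gives $u\in\mathcal U$ with $\theta^\top u\ge3$. In the decoy, this detour has weight at least $e^\Lambda$ at $\theta$. The routes have total weight at most $e^{\Lambda-5L}$. This proves the first claim.

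Now scale the decoy's total weight at $\theta$ to one, and let $a$ be the weight of the closed detours. The types common to $Q$ and $Q^0$ have weight $1-a$, and the total weight of $Q$ at $\theta$ is at most $1+e^{-L}$. So the two laws overlap by at least $(1-a)/(1+e^{-L})\ge1-a-e^{-L}$. ∎

## Appendix B. Analysis of Keyed DetourWorld

We use the following published results.

- **Soft decoding [22].** Given nonnegative integer weights $W$ on $\mathbb F_m^2$, one can list all polynomials $f$ of degree at most $k$ with $\sum_tW_{t,f(t)}>\sqrt k\,\|W\|$. The time is polynomial in $m$, $k$ and the total weight.
- **Cryptography [23, 24, 25].** One-way functions give stateless signatures for messages of any length that are existentially unforgeable under chosen-message attack. They also give commitments that are computationally hiding and statistically binding. We regard the receiver's random first message as part of $\mathsf{com}$.
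- **Isolation [26].** For any nonempty subset of $\mathbb F_2^k$, the random map $h$ has exactly one zero in that subset with probability at least $1/(8k)$. So the event on which we conditioned has probability $\Omega(1/k)$.
- **Majority [21, Chapter 5].** The majority function has Fourier weight $O(j^{-1/2})$ above degree $j$, uniformly in the number of variables.

**Proof of Lemma 3.** Let $j=1$. Trying both signs, we may assume that $v^\top a>\kappa\|a\|$. Take the weights $W_i=\lfloor m\max(a_i,0)/\|a\|\rfloor$. Then $\|W\|\le m$ and $v^\top W>m\kappa-m\ge m\sqrt k$. So soft decoding lists the key's polynomial, and the public test identifies it.

For general $j$ and each index set $S$ of size $j-1$, define a vector $a^S$ by $a^S_i=a_{S\cup\{i\}}$ for $i\notin S$, and $a^S_i=0$ otherwise. Run the case $j=1$ on every $a^S$. We have
$$j\,v^{(j)\top}a=\sum_{S\subseteq\mathrm{supp}(v)}v^\top a^S,\qquad\sum_S\|a^S\|^2=j\|a\|^2 .$$
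If every run fails, then $|v^\top a^S|\le\kappa\|a^S\|$ for all $S$. The first sum has at most $m^{j-1}$ terms, so Cauchy–Schwarz gives $|v^{(j)\top}a|\le\kappa m^{(j-1)/2}\|a\|$. ∎

**Proof of Lemma 4.**

*Testing a detour.* If $u=(u_1,u_2)$ is closed, then $|v^\top u_1|>\kappa_1/2=\kappa$ or $v^{(2)\top}u_2>\kappa_2/2\ge\kappa\sqrt m$. In either case Lemma 3 finds the key. If the key is not found, $u$ is therefore open. If it is found, we can test $u$ directly.

*Sampling detours.* The weight of a detour at $\theta$ is a product over its coordinates. Membership of $\mathcal U$ depends only on the polynomially bounded integer $\|Ju\|^2$. Dynamic programming over the coordinates therefore computes the decoy's total weight and samples from $Q^0_\theta$.

Given the key, we can also track the integers $v^\top Ju_1$ and $v^{(2)\top}Ju_2$. This lets us do the same for the *background*, by which we mean the idle type and the open detours. All sums have nonnegative terms, so polynomially many bits give exponentially small relative error.

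*The simulator.* It has two rare branches, each of probability at most $e^{-L}$.

1. With probability $e^{3L}|\mathcal U|e^{-2\Lambda}$, it draws $u$ uniformly from $\mathcal U$ and outputs it if it is open.
2. With probability $2^ke^{-2L}$, it guesses the key uniformly. If the guess is right, it draws a uniform $x$. If that route is present, it outputs $x$ and a signature on $x$ with probability $e^{5L}2^nQ(x)$, which is at most one by (3).

In all other cases it outputs idle. Each non-idle type $z$ has probability $e^{3L}Q(z)$. The idle type has probability $1-O(e^{-L})$, while $e^{3L}Q(\text{idle})=1$.

We define $q$ as the output law of this program, run at a finite precision that changes each probability by a factor $1\pm O(e^{-L})$. Every $p_\theta$ then differs from its ideal value by such a factor at each point. It suffices to plan for the ideal weights.

*The planner.* On input $\theta$, draw $z\sim Q^0_\theta$. If $z$ is not a closed detour, output it. Otherwise we now hold the key, and we run the keyed sampler below.

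Let $a=Q^0_\theta(\text{closed detours})$. The first branch has probability $1-a$, and it outputs $Q_\theta$ conditioned on the background. By Lemma 2, that conditional law is within $e^{-L}/(1-a)$ of $Q_\theta$. So this branch contributes at most $e^{-L}$ to the error, whatever the value of $a$.

*The keyed sampler.* Write $\theta=\theta'+w$, with $\theta'$ in the span of $\theta_\pm$ and $w$ orthogonal to that span.

Suppose that $\|w\|>4$. Rounding $w/\|w\|$ gives a detour with $\theta_\pm^\top u\le1$ and $\theta^\top u\ge3$. It is open and has weight at least $e^\Lambda$ at $\theta$. So the routes have probability at most $e^{-5L}$, and we output a background sample.

Suppose that $\|w\|\le4$, and write $w^\top\psi=g_1+g_2$ as in (4). By (2), the weight of route $x$ at $\theta$ is $\nu(x)e^{g_2(x)}$, where
$$\nu(x)=F(s)\,e^{g_1(x)}$$
and $F$ is an explicit nonnegative function supported on $s^2\le2m\lambda$. Dynamic programming over the partial sums of $s$ computes the mass of $\nu$ and samples from its normalization $\bar\nu$. We claim that
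$$\mathbb E_{\bar\nu}\big[e^{|g_2|}\mathbf 1\{|g_2|>1\}\big]\le e^{-L}. \tag{5}$$

It is enough to prove (5) conditionally on each attainable value of $s$ in the support of $F$. Let $E$ be the event that $s$ takes this value. The standard lower bound on binomial probabilities gives $\Pr(E)\ge e^{-s^2/m}/(m+1)\ge e^{-L}$. By Cauchy–Schwarz and (4),
$$\mathbb E[\mathbf 1_Ee^{g_1}]\ge\frac{\Pr(E)^2}{\mathbb E\,e^{-g_1}}\ge e^{-3L}.$$
Using (4) again, with $\sigma\le L^{-2}$,
$$\mathbb E\big[e^{g_1}e^{|g_2|}\mathbf 1\{|g_2|>1\}\big]\le\big(e^L\cdot C_0\,e^{2-c_0/\sigma}\big)^{1/2}\le e^{-4L}.$$
Dividing the second bound by the first proves (5).

Now propose a type in proportion to the background weights at $\theta$ and the route weights $e\cdot\nu(x)$. Accept a background type always, and accept route $x$ with probability $e^{\min(g_2(x),1)-1}$. By (5), each trial succeeds with probability at least $e^{-2}/2$, and the accepted law is within $O(e^{-L})$ of $Q_\theta$. We stop after $\lambda$ trials, and sign an accepted route using the key. The total error is $2^{-\Omega(\lambda)}$. ∎

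The next lemma is the only place where the security of the cryptographic schemes is used.

**Lemma 5.** *Given the public instance and demonstrations from $p$, a polynomial-time algorithm has negligible probability of finding the key, or a valid signature on a route that was not demonstrated.*

*Proof.* The key allows one to sign a fresh route, so it suffices to treat forgery. By Lemma 1(c), replacing each demonstration by a uniform $x$ with its signature changes the success probability negligibly. The new experiment makes sense without conditioning the instance. Removing the conditioning reduces the success probability by at most a factor $O(k)$.

Now $h$ is independent of everything else. By hiding, replacing $\mathsf{com}$ with a commitment to zeros changes the success probability negligibly. The resulting experiment can be run from $\mathsf{pk}$ and a signing oracle, so its success probability is negligible. ∎

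**Proof of Theorem 1.** Tractability is Lemma 4. Separation follows from Lemma 1(a) and (b), with $\Delta=\lambda$.

(a) Let $\mathcal F$ be the set of validly signed routes that were not demonstrated. By Lemma 1(c), $1-p(\mathcal F)$ is negligible. Running the learner's circuit once is a polynomial-time computation, so $\mathbb E\,\hat p(\mathcal F)$ is negligible by Lemma 5.

(b) Let $\chi(x)\in[-1,1]$ be the mean output of the $\pm1$-valued classifier on route $x$ with a fresh signature. By Lemma 1, up to negligible error, a labelled demonstration is a uniform signed route with label $\mathrm{sign}(v^\top x)$. Suppose that the accuracy differs from $1/2$ by more than $\epsilon$. Then
$$\big|\mathbb E[\chi(x)\,\mathrm{sign}(v^\top x)]\big|\ge\epsilon .$$

The label is the majority of the $m$ coordinates in the support of $v$. So for a constant $j_0=j_0(\epsilon)$, the Fourier degrees above $j_0$ contribute at most $\epsilon/2$ to this correlation. Degree zero contributes nothing. Hence some degree $1\le j\le j_0$ contributes at least $\epsilon/(2j_0)$ in absolute value.

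At degree $j$, the coefficients of the label form a multiple of $v^{(j)}$ of norm at most one. Writing $\hat\chi_j$ for the degree-$j$ coefficients of $\chi$, we get
$$|v^{(j)\top}\hat\chi_j|\ge\frac{\epsilon}{2j_0}\|v^{(j)}\|,\qquad\|v^{(j)}\|=\binom mj^{1/2}.$$
Polynomially many fresh demonstrations give, with probability at least $1/2$, an estimate $a$ with $\|a-\hat\chi_j\|\le\epsilon/(4j_0)$. Then $\|a\|\le2$ and $|v^{(j)\top}a|=\Omega_\epsilon(m^{j/2})$. Since $m/\kappa^2\to\infty$, Lemma 3 finds the key. We can try every $j\le j_0$, so by Lemma 5 such a classifier is produced only with negligible probability.

(c) Suppose that some listed $\hat\theta$ gives the routes probability more than $1/L$. Running the planner on every listed reward then outputs a route, and hence finds the key, with probability at least $1/(2L)$. By Lemma 5, such a list is produced only with negligible probability.

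For any other $\hat\theta$, apply the data processing inequality to the partition into routes and background. By Lemma 1(a),
$$\mathrm{KL}(p_{\hat\theta}\|p_{\theta_\pm})\ge(1-1/L)\ln\frac{e^{3L}}{6}-\ln2\ge3L-6 .$$
Under $q$, the non-idle types have probability $O(e^{-2L})$. So this bound also applies to $\hat\theta=0$, which gives $\mathrm{EVD}(\theta_\pm,0)\ge\lambda$.

Finally, $\mathrm{EVD}(\theta_\pm,0)=A(\theta_\pm)-\mathbb E_q[\theta_\pm^\top\phi]$. The total weight is at most $1$ at $\theta_\pm$ and at least $e^{-3L}$ at $0$, so the first term is at most $3L+o(1)$. The second term is $O(m\Lambda e^{-2L})=o(1)$. This proves the EVD bound. The GEVD bound follows because GEVD is an average of EVDs. ∎

## Appendix C. Proofs of the Black-Box Bounds

Given weights $Q$ and a small $\delta>0$, build a tree environment as follows. Give each type a number of leaves proportional to its weight, rounded to an adjacent integer. Assign the types to the leaves uniformly at random, subject to these counts.

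Choose $H$ so that every present type has at least $\delta^{-2}$ leaves. In both constructions, the logarithms of the weights and the logarithm of the number of types are polynomially bounded, so $H\le\mathrm{poly}(d)$. Rounding changes every probability by a factor $1\pm O(\delta^2)$. We tell the learner the type of every leaf that it sees or queries, which can only help it.

Let $Q^0$ be fixed weights, and let $\mu^0$ be a fixed law on types. The *ideal run* of a learner is defined as follows.

- A demonstration is a uniformly random unseen leaf, with a type drawn from $\mu^0$.
- A planner call at $\theta$ returns a uniformly random unseen leaf, with a type drawn from $Q^0_\theta$.
- A feature query at an unseen leaf returns a type drawn from $Q^0_0$. A leaf that has been seen keeps its type.

**Lemma 6.** *Let $Q$ be random, and let $\mu$ be the law of the type of a demonstration. Suppose that $\mathbb E\,\mathrm{TV}(\mu,\mu^0)\le\delta$, and that $\mathbb E\,\mathrm{TV}(Q_\theta,Q^0_\theta)\le\delta$ for every fixed $\theta$. Then a real run of $t\le1/\delta$ requests can be coupled to agree with the ideal run except with probability $O(t\delta)$.*

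*Proof.* Given $Q$, the probability of a history depends only on the types that it reveals. So, given $Q$ and the history, the assignment of the unseen leaves is still uniform.

A real demonstration or planner call therefore draws a type from $\mu$ or $Q_\theta$, up to rounding. It returns a leaf already seen with probability at most $t\delta^2\le\delta$, and otherwise a uniformly random unseen leaf. A feature query at an unseen leaf returns a type whose law is within $t2^{-H}+O(\delta^2)=O(\delta)$ of $Q_0$.

Generate the ideal run independently of $Q$, and couple each real answer to it maximally for as long as the runs agree. The ideal queries are independent of $Q$. By the hypotheses, each request is therefore the first disagreement with probability $O(\delta)$. ∎

**Proof of Theorem 2.** Use DetourWorld with $m=n$, with $v$ uniform on $\{\pm1\}^n$, and with $\kappa_1=\sqrt{8\lambda}$ and $\kappa_2=2\lambda/c_0$. Then $L=256\Delta^2\lambda$, and Assumption 1 holds for every odd $n\ge C\lambda^3\Delta^2$, where $C$ is an absolute constant. The construction uses at most $n^2$ features. Padding with zero features, we can therefore take $\lambda=\Theta(d^{1/6}\Delta^{-2/3})$, which tends to infinity.

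Fix a detour $u$. By Hoeffding's inequality and (1),
$$\Pr_v(u\text{ is closed})\le\Pr\big(|v^\top u_1|>\kappa_1/2\big)+\Pr\big(|v^{(2)\top}u_2|>\kappa_2/2\big)\le(2+C_0)e^{-\lambda}.$$
Lemmas 1(c) and 2 now give the hypotheses of Lemma 6 with $\delta=\Theta(e^{-\lambda})$, where $Q^0$ is the decoy and $\mu^0$ is uniform on the routes.

Allow $t\le e^{\lambda/2}$ requests. Run the output sampler once and query the type of its leaf. The decoy has no routes, so in the ideal run this leaf is a route only if it was demonstrated. Let $\mathcal F$ be the set of route leaves that were not demonstrated. Then $\mathbb E\,\hat p(\mathcal F)=O(t\delta)=o(1)$. Each leaf has $p$-probability at most $\delta^2$, so $p(\mathcal F)=1-o(1)$.

Finally, by Lemma 1(a) and (b), the experts overlap by at most $(2e^{-2\Delta}+5e^{-3L})(1+o(1))\le3e^{-2\Delta}$. ∎

**Proof of Theorem 3.** Put $\alpha=(\epsilon/27)^2$, and define $\Delta>0$ by $\cosh\Delta=1/\alpha$. Let $d$ be large, so that $\alpha\Delta d\ge1$. Rewards range over the ball of radius $R=\Delta\sqrt d$, and we put $\Lambda=R+3d$. Draw $v$ uniformly from $\{\pm1\}^d$, and let the experts be $\pm\Delta v$. The types are as follows.

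| Type | Feature | Weight | Present when |
|---|---|---|---|
| idle | $0$ | $\alpha^{-1/2}$ | always |
| route | $\pm e_i$ | $1/(2d)$ | always |
| axis detour | $\pm\Lambda e_i$ | $e^{-\Lambda(\Delta+1)}$ | always |
| sign detour | $\Lambda u$, $u\in\{\pm1\}^d$ | $e^{-2\Lambda\alpha\Delta d}$ | $-\alpha d\le v^\top u\le\alpha d$ |

At either expert's reward, the routes have total weight $1/\alpha$. The detours have total weight at most $(2d+2^d)e^{-\Lambda}\le e^{-d}$. So $p(\text{routes})\ge1-2\sqrt\alpha$, and the experts overlap by at most $3\sqrt\alpha\le\epsilon$. The two experts have equal normalizers by symmetry, so their mixture gives all routes the same probability. Its type law is thus within $O(e^{-d})$ of a law that does not depend on $v$.

Let $Q^0$ contain all four kinds of type, with every sign detour present. A fixed sign detour is absent from $Q$ with probability at most $2e^{-\alpha^2d/2}$. So Lemma 6 applies with $\delta=\Theta(e^{-\alpha^2d/2})$.

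We claim that $Q^0_\theta(\text{routes})\le24\sqrt\alpha$ for every reward $\theta$. If $\|\theta\|_\infty\ge\Delta+2$ or $\|\theta\|_1\ge3\alpha\Delta d$, then some detour has weight at least $e^\Lambda$ at $\theta$, while the routes have total weight at most $e^R$. Otherwise, by convexity of $\cosh$, the routes have total weight
$$\frac1d\sum_i\cosh\theta_i\le1+\frac{\|\theta\|_1}{d}\cdot\frac{\cosh(\Delta+2)}{\Delta+2}\le1+3e^2<24,$$
while the idle type has weight $\alpha^{-1/2}$. This proves the claim.

Allow $e^{\alpha^2d/4}$ requests. After the learner stops, draw a reward from its ensemble and call the planner once more. By the claim and Lemma 6, $\mathbb E\,\hat p(\text{routes})\le24\sqrt\alpha+o(1)$. Hence $\mathbb E\,\mathrm{TV}(\hat p,p)\ge1-26\sqrt\alpha-o(1)\ge1-\epsilon$. ∎

## Appendix D. Proofs of Propositions 1 and 2

Write $\mu_\theta=\mathbb E_{p_\theta}\phi$. Below, $\xi$ and $\zeta$ are sufficiently small inverse polynomials in $KB/\epsilon$.

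**A single-intent solver.** For $\|\mu\|\le1$, the concave function $\theta\mapsto\theta^\top\mu-A(\theta)$ has the bounded stochastic gradient $\mu-\phi(\tau)$, where $\tau\sim p_\theta$. Projected stochastic gradient ascent [27] finds a reward $\hat\theta$ within $B\zeta$ of the maximum, with high probability, in time $\mathrm{poly}(d,1/\zeta)$. If $\|\mu-\mu_\theta\|\le\zeta$, then
$$\mathrm{KL}(p_\theta\|p_{\hat\theta})=(\theta-\hat\theta)^\top\mu_\theta-A(\theta)+A(\hat\theta)\le3B\zeta .$$
The two KL divergences sum to $(\theta-\hat\theta)^\top(\mu_\theta-\mu_{\hat\theta})\le4B\,\mathrm{TV}(p_\theta,p_{\hat\theta})$. By Pinsker's inequality, $\mathrm{EVD}(\theta,\hat\theta)\le4B\sqrt{3B\zeta/2}$. Taking $\mu$ to be an empirical mean proves Proposition 1(a).

**Selection from a list.** Suppose that a list contains, for each expert with $\rho_k\ge\xi$, a reward $\hat\theta_k$ with $\mathrm{KL}(p_{\theta_k}\|p_{\hat\theta_k})\le\xi$. Form all ensembles of $K$ listed rewards whose weights are multiples of $1/\lceil K/\xi\rceil$. One of these weight vectors has $\hat\rho_k\ge(1-\xi)\rho_k$ for all $k$. Any two rewards are at KL divergence at most $4B$. So by the log-sum inequality, some candidate has $\mathrm{KL}(p\|\hat p)=O(KB\xi)$.

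The identity $A(\theta)=\int_0^1\theta^\top\mu_{t\theta}\,dt$ lets us estimate each normalizer to within $\xi$ from planner samples. Also, $|\ln(\hat p/q)|\le2B$ for every candidate. By Hoeffding's inequality, maximizing the estimated log-likelihood over $N$ candidates, on $O(B^2\xi^{-2}\ln N)$ fresh demonstrations, selects one with $\mathrm{KL}(p\|\hat p)=O(KB\xi)$. A $\xi/2$-net of the reward ball is such a list, which proves Proposition 1(b).

**Pairs.** For a pair $(\tau,\tau')$,
$$M=\mathbb E\big[\phi(\tau)\phi(\tau')^\top\big]=\sum_k\rho_k\,\mu_{\theta_k}\mu_{\theta_k}^\top$$
has rank at most $K$. From polynomially many pairs, compute a symmetric estimate within $\xi\zeta^2/8$ of $M$ in operator norm. Let $V$ be the span of its top $\min(K,d)$ eigenvectors. By Weyl's inequality, every unit vector $u\perp V$ has $u^\top Mu\le\xi\zeta^2/4$. So $\mu_{\theta_k}$ is within $\zeta/2$ of $V$ whenever $\rho_k\ge\xi$.

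Run the single-intent solver at each of the $(1/\zeta)^{O(K)}$ points of a $\zeta/2$-net of the unit ball of $V$. This gives the required list, and selection from it gives the required ensemble. ∎
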